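# A SHORT PROOF OF THE RESIDUAL BOUND FOR SEED GMRES WITH MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Simoncini and Gallopoulos that bounds the nonseed residuals of their method MHGMRES by a polynomial approximation problem on the $\epsilon$-pseudospectrum $\Lambda_\epsilon$. The proof applies the maximum modulus principle once, to a scalar rational function. It needs no estimate of a matrix polynomial, no integral, and no regularity of the boundary of $\Lambda_\epsilon$. The constant whose existence the theorem asserts is obtained explicitly as $L_\epsilon=2\pi(\epsilon+\max_{\xi\in\Lambda_\epsilon}|\xi|)$, and with this constant the degree in the approximation problem may be raised by one. The constant can be smaller or larger than the contour length produced by the original proof. When the boundary of $\Lambda_\epsilon$ is a rectifiable contour, its length is recovered by using the residue theorem in place of the maximum principle.

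**Key words.** nonsymmetric systems, multiple right-hand sides, GMRES, pseudospectrum, maximum modulus principle

**AMS subject classifications.** 65F10, 30C80

## 1. Introduction.

We are concerned with the iterative solution of

$$AX=B, \tag{1}$$

where $A$ is a real matrix of order $n$ and $B$ has $s$ columns. The method MHGMRES of Simoncini and Gallopoulos [9] builds a Krylov subspace for one of the systems, the seed, and uses it to correct all of them.

Let $r_1,\ldots,r_s\in\mathbb R^n$ be the residuals at any one restart, with seed residual $r_1\ne0$. We write $\|\cdot\|$ for the 2-norm and put

$$v_1=r_1/\|r_1\|,\qquad K_m=\operatorname{span}\{v_1,Av_1,\ldots,A^{m-1}v_1\}.$$

If $P_{m+1}$ is the orthogonal projection onto $K_{m+1}$, the GMRES phase of the method computes

$$\tilde z_j\in\arg\min_{z\in K_m}\|P_{m+1}r_j-Az\|,\qquad \tilde r_j=r_j-A\tilde z_j. \tag{2}$$

Let $\Pi_m$ denote the complex polynomials of degree at most $m$, and let $\|p\|_S=\sup_{\xi\in S}|p(\xi)|$. For $\epsilon>0$ define

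$$\Lambda_\epsilon=\{\xi\in\mathbb C:\|(\xi I-A)^{-1}\|\ge1/\epsilon\},\qquad \delta_{m,\epsilon}=\min_{\substack{p\in\Pi_m\\ p(0)=1}}\|p\|_{\Lambda_\epsilon},$$

where the eigenvalues of $A$ are included in $\Lambda_\epsilon$. Write

$$P_{m+1}r_j=\sum_{k=0}^m\alpha_{j,k}A^kv_1. \tag{3}$$

The main theorem of [9], Theorem 3.2, extends a result of Saad for symmetric systems [7]. It states that there is a constant $L_\epsilon$, depending on $\Lambda_\epsilon$, for which

$$\|\tilde r_j\|\le\|(I-P_{m+1})r_j\|+|\alpha_{j,0}|\,\frac{L_\epsilon}{2\pi\epsilon}\,\delta_{m,\epsilon},\qquad j=2,\ldots,s. \tag{4}$$

In this paper we prove (4) directly from the orthogonality of the least squares residual in (2). Orthogonality forces a scalar function built from the resolvent to vanish to order $m+1$ at infinity. The function can therefore be multiplied by any trial polynomial and estimated by the maximum principle outside $\Lambda_\epsilon$.

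Both devices are classical. The passage from orthogonality to a zero at infinity is familiar from the functions of the second kind associated with orthogonal polynomials [10]. Cancelling the pole of a polynomial at infinity and then applying the maximum principle is how the Bernstein–Walsh lemma is proved [12]. In the analysis of iterations that lemma supplies lower bounds for quantities such as $\delta_{m,\epsilon}$; see Driscoll, Toh, and Trefethen [3]. We are not aware of an earlier use of the two devices to prove (4), even for a single right-hand side.

The paper is arranged as follows. Section 2 recalls the existing argument. Section 3 contains the new proof and does not depend on §2 or §4. The size of the constant is examined in §4, and conclusions are drawn in §5.

## 2. Some existing arguments.

**2.1. Reduction to a matrix approximation problem.** The proof in [9] rewrites (2) as a minimization over polynomials and factors out $\alpha_{j,0}$. It identifies the minimizer with the GMRES polynomial [8] of the seed by a lemma on projections, and bounds the minimum by that of $\|p(A)\|$. The same reduction can be obtained from the linearity of the least squares residual. Either way, it remains to estimate $\|p(A)\|$.

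**2.2. The contour integral.** This is done by the argument of Trefethen [11]; see also [6] and Embree [4]. The integral representation of $p(A)$ gives

$$\|p(A)\|=\Big\|\frac1{2\pi\imath}\int_\Gamma p(\xi)(\xi I-A)^{-1}d\xi\Big\|\le\frac{\operatorname{length}(\Gamma)}{2\pi\epsilon}\,\|p\|_\Gamma$$

for a contour $\Gamma$ enclosing $\Lambda_\epsilon$.

The norm of $p$ here is taken on $\Gamma$, whereas (4) requires it on $\Lambda_\epsilon$. One must therefore integrate along $\partial\Lambda_\epsilon$ itself, or along contours of bounded length that approach it. This is possible for matrices because the boundary lies on a real algebraic curve, but it takes a further argument, since the boundary may have singular points (see [1]). In [4] the contour is moved slightly outward when the boundary is not a union of Jordan curves. The recent spectral set estimates of Greenbaum and Wellen [5] and of Crouzeix and Greenbaum [2] also start from the integral representation, and they assume a rectifiable boundary with finitely many components.

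The proof below uses neither the reduction of §2.1 nor the integral, and so it needs no contour.

## 3. A proof by the maximum principle.

**3.1. Description of the tools.** We use two standard facts.

First, $\Lambda_\epsilon$ is the set on which the smallest singular value of $\xi I-A$ is at most $\epsilon$. This singular value is continuous in $\xi$, vanishes at the eigenvalues, and tends to infinity with $|\xi|$. Hence $\Lambda_\epsilon$ is compact, the eigenvalues lie in its interior, and

$$\|(\xi I-A)^{-1}\|=1/\epsilon,\qquad \xi\in\partial\Lambda_\epsilon. \tag{5}$$

Second, we use the maximum modulus principle in the following form. *If $S\subset\mathbb C$ is compact with nonempty interior, and $g$ is a rational function that is bounded at infinity and has all its poles in the interior of $S$, then $|g(\xi)|\le\max_{\partial S}|g|$ for every $\xi\notin S$.* This is the usual principle for a bounded open set, in the variable $1/(\xi-\lambda)$ with $\lambda$ interior to $S$. It requires neither connectedness nor smoothness.

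**3.2. The error estimate.**

THEOREM 3.1. *Let $\tilde r_j$ and $\alpha_{j,0}$ be as in (2) and (3). For every $\epsilon>0$, inequality (4) holds with*

$$L_\epsilon=2\pi\Big(\epsilon+\max_{\xi\in\Lambda_\epsilon}|\xi|\Big). \tag{6}$$

*With this constant it remains true when $\delta_{m,\epsilon}$ is replaced by $\delta_{m+1,\epsilon}\le\delta_{m,\epsilon}$.*

*Proof.* Put $C=L_\epsilon/(2\pi\epsilon)$ and $d=P_{m+1}r_j-A\tilde z_j$. As a least squares residual, $d$ is orthogonal to $AK_m=\operatorname{span}\{Av_1,\ldots,A^mv_1\}$. By (3), $d-\alpha_{j,0}v_1$ lies in that subspace, so

$$\|d\|^2=\alpha_{j,0}\,d^Tv_1. \tag{7}$$

We claim that every $p\in\Pi_{m+1}$ with $p(0)=1$ satisfies

$$|d^Tv_1|\le C\,\|p\|_{\Lambda_\epsilon}\|d\|. \tag{8}$$

If $0\in\Lambda_\epsilon$, this follows from the Cauchy–Schwarz inequality, because $C\|p\|_{\Lambda_\epsilon}\ge1$. Otherwise, consider the rational function

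$$f(\xi)=d^T\big(I-\xi(\xi I-A)^{-1}\big)v_1=-\sum_{k\ge1}\frac{d^TA^kv_1}{\xi^k}, \tag{9}$$

where the expansion is valid for $|\xi|>\|A\|$. By orthogonality its first $m$ terms vanish, so $pf$ is bounded at infinity. The poles of $pf$ are eigenvalues of $A$, and (5) gives $|f(\xi)|\le(1+|\xi|/\epsilon)\|d\|\le C\|d\|$ on $\partial\Lambda_\epsilon$. The maximum principle now yields (8):

$$|d^Tv_1|=|p(0)f(0)|\le\max_{\partial\Lambda_\epsilon}|pf|\le C\,\|p\|_{\Lambda_\epsilon}\|d\|.$$

Combining (7) and (8) and minimizing over $p$, we find $\|d\|\le|\alpha_{j,0}|\,C\,\delta_{m+1,\epsilon}$. Since $\tilde r_j=(I-P_{m+1})r_j+d$, the theorem is proved. □

The constant (6) is determined by $\epsilon$ and the set $\Lambda_\epsilon$, and is the same for all $m$, all right-hand sides, and all restarts. We have not assumed that $A$ is nonsingular or diagonalizable, or that $K_{m+1}$ has dimension $m+1$. If the coefficients in (3) are not unique, any choice may be used.

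The Richardson phase of MHGMRES multiplies $\tilde r_j$ by $p_m(A)$, where $p_m$ is the GMRES polynomial of the seed. Thus Corollary 3.3 of [9] follows at once.

COROLLARY 3.2. *With $L_\epsilon$ as in (6), the residuals after the Richardson phase satisfy*

$$\|p_m(A)\tilde r_j\|\le\|p_m(A)\|\Big[\|(I-P_{m+1})r_j\|+|\alpha_{j,0}|\frac{L_\epsilon}{2\pi\epsilon}\delta_{m,\epsilon}\Big],\qquad j=2,\ldots,s.$$

## 4. Considerations on the constant.

The theorem in [9] leaves $L_\epsilon$ unspecified, while its proof produces the length of a contour. We now relate (6) to that value.

**4.1. Enclosing disks and curves.** The constant (6) grows when $\Lambda_\epsilon$ is moved away from the origin. The extra degree in Theorem 3.1 can be spent to remove this dependence.

COROLLARY 4.1. *If $\Lambda_\epsilon$ lies in a closed disk of radius $\gamma$, then (4) holds with $L_\epsilon=2\pi(\epsilon+2\gamma)$.*

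*Proof.* Let $c$ be the center, so that (6) is at most $2\pi(\epsilon+|c|+\gamma)$. This settles the case $|c|\le\gamma$. If $|c|>\gamma$, multiplying the trial polynomials by $1-\xi/c$ shows that $\delta_{m+1,\epsilon}\le(\gamma/|c|)\,\delta_{m,\epsilon}$. It remains to note that $(\epsilon+|c|+\gamma)\gamma/|c|\le\epsilon+2\gamma$. □

Suppose that a single Jordan curve of length $\ell$ encloses $\Lambda_\epsilon$, and let $a$ and $b$ divide it into arcs of equal length. Each point $\xi$ of the curve satisfies $|\xi-a|+|\xi-b|\le\ell/2$, so we may take $c=(a+b)/2$ and $\gamma=\ell/4$. Also $\epsilon\le\gamma$, because $\Lambda_\epsilon$ contains the disk of radius $\epsilon$ about each eigenvalue. Hence (4) holds with $L_\epsilon=\frac{3\pi}{2}\ell$, whether or not the curve follows $\partial\Lambda_\epsilon$.

**4.2. Comparison with the perimeter.** Neither (6) nor the length of $\partial\Lambda_\epsilon$ is always the smaller. Let $A$ be real and normal of order $n=(2N+1)^2$, with eigenvalues $3\epsilon(k+\imath l)$ for integers $1\le k\le2N+1$ and $|l|\le N$. Then $\Lambda_\epsilon$ consists of $n$ disjoint disks of radius $\epsilon$. The factor $L_\epsilon/(2\pi\epsilon)$ equals $n$ for the perimeter and is at most $2+4\sqrt n$ for (6). On the other hand, for a fixed nonzero normal matrix and $\epsilon\to0$, the first factor is at most $n$ and the second is unbounded.

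If the length itself is wanted, only the step leading to (8) has to be changed. The following is Trefethen's argument [11] in scalar form, and we claim no novelty for it.

PROPOSITION 4.2. *Let $\Gamma$ be a finite union of oriented, closed, rectifiable curves of total length $\ell$. Assume that $\Gamma$ winds once about each eigenvalue and that $\|(\xi I-A)^{-1}\|\le1/\epsilon$ on $\Gamma$. Then, for every $p\in\Pi_m$ with $p(0)=1$,*

$$\|\tilde r_j\|\le\|(I-P_{m+1})r_j\|+|\alpha_{j,0}|\frac{\ell}{2\pi\epsilon}\|p\|_\Gamma.$$

*In particular, if $\Gamma\subset\partial\Lambda_\epsilon$, then (4) holds with $L_\epsilon=\ell$.*

*Proof.* With $d$ as before, let $h(\xi)=d^T(\xi I-A)^{-1}v_1$. By (9) and orthogonality, $h(\xi)=d^Tv_1/\xi+O(|\xi|^{-m-2})$ at infinity. The sum of the finite residues of $ph$ is the coefficient of $1/\xi$ in its expansion at infinity, namely $d^Tv_1$. Therefore

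$$|d^Tv_1|=\Big|\frac1{2\pi\imath}\int_\Gamma p(\xi)h(\xi)\,d\xi\Big|\le\frac{\ell}{2\pi\epsilon}\|p\|_\Gamma\|d\|,$$

and we conclude from (7) as before. □

## 5. Conclusions.

The residual bound of [9] follows from least squares orthogonality, the Neumann series, and one application of the maximum modulus principle. The argument gives an explicit constant and gains one degree in the approximation problem. Integration along $\partial\Lambda_\epsilon$, and the regularity that it requires, enter only if one wishes the constant to be the length of that boundary.
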